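# SHARP EUCLIDEAN BOUNDS FOR NONSTATIONARY ITERATIVE METHODS FOR HERMITIAN SEMIDEFINITE LINEAR SYSTEMS AND APPLICATIONS TO SCHWARZ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a singular Hermitian positive semidefinite matrix with $r\ge1$ distinct positive eigenvalues. Frommer, Nabben, and Szyld showed that an iteration matrix $H=I-\widetilde MA$ is semiconvergent if it strictly reduces the energy seminorm outside the nullspace of $A$. To each such matrix we attach a finite ratio $\mu(H)$, which compares the size of a step with the energy it removes. It is shown that the Euclidean norm of any product of such matrices, however long, is at most the product of the $r$ largest ratios of its factors. When all ratios are at most $\mu$, the resulting bound $\mu^r$ is the best possible in terms of $\mu$ and $r$. A refinement in terms of the eigenvalues determines the logarithm of the worst case within a factor of 8, for every such $A$ and every $\mu>1$. The upper bounds also hold for nonlinear iterations which reduce the energy, and they are applied to Schwarz methods with varying orderings and inexact local solvers.

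**Key words.** linear systems, Hermitian semidefinite systems, singular systems, nonstationary iterative methods, seminorm, matrix products, algebraic Schwarz methods

**AMS subject classifications.** 65F10, 65F20, 15A60.

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ be nonzero, singular, Hermitian, and positive semidefinite, and let $b\in\mathrm{Range}(A)$. We are interested in solving
$$Ax=b \tag{1.1}$$
by an iteration of the form
$$x^{k+1}=H_kx^k+\widetilde M_kb,\qquad H_k=I-\widetilde M_kA. \tag{1.2}$$
Throughout, $x^*$ is an arbitrary fixed solution of (1.1) and $e^k=x^k-x^*$, so that $e^{k+1}=H_ke^k$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|x\|_A=\langle Ax,x\rangle^{1/2}$ for the energy seminorm.

For the stationary case $H_k=H=I-\widetilde MA$, Frommer, Nabben, and Szyld [6, Theorem 2.2] proved that the condition
$$x\notin\mathrm{Null}(A)\ \Longrightarrow\ \|Hx\|_A<\|x\|_A \tag{1.3}$$
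makes $\widetilde M$ injective on $\mathrm{Range}(A)$ and $H$ semiconvergent, i.e., the powers of $H$ converge. The iterates then tend to a solution of (1.1).

That theorem does not say how far the iterates, or their limit, can move from $x^*$. Nor does it cover matrices which change with $k$, as they do in Schwarz methods with variable local solvers. A bound on the contraction factor in the seminorm settles neither matter. For example, with
$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad H_k=\begin{bmatrix}1&2^k\\0&1/2\end{bmatrix},\qquad e^0=\begin{bmatrix}0\\1\end{bmatrix},$$
every step halves the seminorm, and yet $e^k=(k,2^{-k})^T$ diverges.

We work instead with the quantity
$$\mu(H)=\max_{x\notin\mathrm{Null}(A)}\ \frac{2\,\|Ax\|\,\|x-Hx\|}{\|x\|_A^2-\|Hx\|_A^2}, \tag{1.4}$$
which is finite for every $H=I-\widetilde MA$ satisfying (1.3). Let $r$ be the number of distinct positive eigenvalues of $A$. Assuming only that each $H_k$ satisfies (1.3), we prove that
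$$\|H_{N-1}\cdots H_0\|\le\text{the product of the }\min\{r,N\}\text{ largest of }\mu(H_0),\dots,\mu(H_{N-1}). \tag{1.5}$$
Thus at most $r$ factors count, whatever the length of the product and the condition number of $A$. If $\mu(H_k)\le\mu$ for all $k$, we obtain the bound $\mu^r$, a refinement of it in terms of the spectrum, and a bound for the total length of all steps. The theorem of [6] is recovered when all factors are equal.

Section 2 contains these bounds and a comparison with earlier work. In Section 3 we show that $\mu^r$ cannot be lowered, and that for each $A$ the worst case lies between the refined bound and its eighth root. Section 4 treats stationary iterations and Schwarz methods, and Section 5 gives our conclusions.

## 2. A fundamental bound.

Let $0=\lambda_0<\lambda_1<\dots<\lambda_r$ be the distinct eigenvalues of $A$, and let $P_0,\dots,P_r$ be the orthogonal projectors onto the eigenspaces. The linearity of (1.2) plays no role in our proof, so we work with sequences of vectors.

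**Definition 2.1.** *A sequence $e^0,e^1,\dots$ in $\mathbb C^n$ is a descent sequence if, for each $k$, either $e^{k+1}=e^k$ or $\|e^{k+1}\|_A<\|e^k\|_A$. The ratio of a step from $e$ to $e^+$ with $\|e^+\|_A<\|e\|_A$ is*
$$\mu(e,e^+)=\frac{2\,\|Ae\|\,\|e-e^+\|}{\|e\|_A^2-\|e^+\|_A^2},$$
*and we put $\mu(e,e)=1$.*

With $s=e-e^+$ we have
$$\|e\|_A^2-\|e^+\|_A^2=2\Re\langle Ae,s\rangle-\|s\|_A^2. \tag{2.1}$$
If the energy decreases, then $Ae\ne0$ and $\|s\|_A>0$, and so $\mu(e,e^+)>1$.

Given $\mu>1$, we use the abbreviations
$$c=1/\mu,\qquad \sigma=\sqrt{1-c^2},\qquad \varphi(\xi)=c^2+\sigma^2\xi\quad(0\le\xi\le1),$$
and we define
$$\Gamma(A,\mu)=\prod_{j=1}^r\varphi\Big(\frac{\lambda_{j-1}}{\lambda_j}\Big)^{-1/2}=\prod_{j=1}^r\left(\frac{\mu^2\lambda_j}{\lambda_j+(\mu^2-1)\lambda_{j-1}}\right)^{1/2}. \tag{2.2}$$
Since $\varphi\ge c^2$, we have $\Gamma(A,\mu)\le\mu^r$. The weighted arithmetic-geometric mean inequality also gives $\varphi(\xi)\ge\xi^{\sigma^2}$. Hence, if the positive eigenvalues are divided into $p$ groups of consecutive ones, and $\kappa_i$ is the quotient of the largest and the smallest member of group $i$, then
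$$\Gamma(A,\mu)\le\mu^p(\kappa_1\cdots\kappa_p)^{\sigma^2/2}. \tag{2.3}$$

We shall enclose the errors in ellipsoids whose axes lie in the eigenspaces of $A$. Propagating enclosing ellipsoids is a classical technique in control theory; see, e.g., [14]. For positive weights $q=(q_0,\dots,q_r)$, let
$$V(e,q)=\sum_{j=0}^r\frac{\|P_je\|^2}{q_j}.$$
The first lemma gives a rule for updating the weights.

**Lemma 2.2.** *Let $\|e^+\|_A<\|e\|_A$ and $\mu\ge\mu(e,e^+)$. Put $\tau=\|e-e^+\|/\|Ae\|$ and $a_j=\tau\lambda_j$. Given positive weights $q$, define*
$$m=\sigma^2\max_{1\le j\le r}\frac{a_jq_j}{1+ca_j},\qquad q_j^+=\frac{cq_j+m}{c+a_j},\quad j=0,\dots,r. \tag{2.4}$$
*Then $V(e^+,q^+)\le V(e,q)$.*

*Proof.* By the choice of $\mu$ and $\tau$,
$$\tau\big(\|e\|_A^2-\|e^+\|_A^2\big)\ge2c\tau\|Ae\|\,\|e-e^+\|=c\tau^2\|Ae\|^2+c\|e-e^+\|^2.$$
In terms of $u_j=P_je$ and $v_j=P_je^+$, this reads
$$\sum_{j=0}^r\big(a_j\|v_j\|^2+c\|u_j-v_j\|^2\big)\le\sum_{j=0}^r(a_j-ca_j^2)\|u_j\|^2.$$
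Let $d_j=v_j-\frac{c}{c+a_j}u_j$. The $j$th term on the left equals $(c+a_j)\|d_j\|^2+\frac{ca_j}{c+a_j}\|u_j\|^2$. Therefore
$$\sum_{j=0}^r(c+a_j)\|d_j\|^2\le\sum_{j=0}^r\frac{a_j^2(\sigma^2-ca_j)}{c+a_j}\|u_j\|^2\le m\sum_{j=0}^r\frac{a_j}{c+a_j}\,\frac{\|u_j\|^2}{q_j}. \tag{2.5}$$
The second inequality holds because $(\sigma^2-ca_j)(1+ca_j)\le\sigma^2$, which implies $a_j(\sigma^2-ca_j)\le m/q_j$.

For vectors $y,z$ and numbers $\alpha,\beta>0$, the Cauchy-Schwarz inequality gives
$$\frac{\|y+z\|^2}{\alpha+\beta}\le\frac{\|y\|^2}{\alpha}+\frac{\|z\|^2}{\beta}.$$
Taking $y=\frac c{c+a_j}u_j$, $z=d_j$, $\alpha=\frac{cq_j}{c+a_j}$, and $\beta=\frac m{c+a_j}$, we find
$$\frac{\|v_j\|^2}{q_j^+}\le\frac c{c+a_j}\,\frac{\|u_j\|^2}{q_j}+\frac{(c+a_j)\|d_j\|^2}m.$$
The assertion follows by summing over $j$ and using (2.5). ∎

We call $l\in\{1,\dots,r\}$ a *leading index* of $q$ if it maximizes $\lambda_jq_j$. The next lemma shows that the leading index can only move downwards. This is the reason that only $r$ factors appear in (1.5).

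**Lemma 2.3.** *In the situation of Lemma 2.2, let $l$ be a leading index of $q$, and let $l^+$ be an index at which the maximum in (2.4) is attained. Then,*

*(i) $l^+\le l$, and $l^+$ is a leading index of $q^+$.*

*(ii) $q_0^+-q_0=(\mu^2-1)\big(q_{l^+}-q^+_{l^+}\big)>0$.*

*(iii) If $q_0\ge\dots\ge q_r$, then $q_0^+\ge\dots\ge q_r^+$.*

*Proof.* For $j>l$ we have $a_jq_j\le a_lq_l$ and $1+ca_j>1+ca_l$. Such a $j$ does not attain the maximum in (2.4), and so $l^+\le l$. Next, by (2.4),
$$m-\sigma^2a_jq_j^+=\frac c{c+a_j}\big(m(1+ca_j)-\sigma^2a_jq_j\big).$$
This is nonnegative for all $j$ and zero for $j=l^+$, which proves (i).

Since $a_0=0$, we have $q_0^+-q_0=m/c>0$. For $j=l^+$ we have
$$c(q_j-q_j^+)=a_jq_j^+-m=\frac m{\sigma^2}-m=\frac{mc^2}{\sigma^2}.$$
As $\sigma^2/c^2=\mu^2-1$, this gives (ii). Under the hypothesis of (iii), the numerator of $q_j^+$ in (2.4) is nonincreasing in $j$ and the denominator is increasing, which proves (iii). ∎

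We can now prove the main result. For a descent sequence we put $\tau_k=\|e^{k+1}-e^k\|/\|Ae^k\|$, with the convention that $\tau_k=1$ if $Ae^k=0$.

**Theorem 2.4.** *Let $A$ be Hermitian positive semidefinite with $r\ge1$ distinct positive eigenvalues. Let $(e^k)$ be a descent sequence, and let $\mu_k>1$ be numbers with $\mu(e^k,e^{k+1})\le\mu_k$. Then,*

*(i) $\|e^N\|\le\pi_N\|e^0\|$ for every $N$, where $\pi_N$ is the product of the $\min\{r,N\}$ largest entries of the list $\mu_0,\dots,\mu_{N-1}$.*

*If, in addition, $\mu_k\le\mu$ for all $k$, then,*

*(ii) $\|e^N\|\le\Gamma(A,\mu)\|e^0\|\le\mu^r\|e^0\|$ for every $N$.*

*(iii) $\sum_{k=0}^\infty\|e^{k+1}-e^k\|\le\sqrt{3r}\;\Gamma(A,\mu)\|e^0\|$.*

*(iv) The sequence converges, and its limit lies in $\mathrm{Null}(A)$ if and only if $\sum_k\tau_k=\infty$.*

*Proof.* For (i) and (ii), we may discard all steps with $e^{k+1}=e^k$. Start with $q^0=(1,\dots,1)$ and its leading index $l_0=r$. Let $q^{k+1}$ and $l_{k+1}$ be the weights and the index which Lemmas 2.2 and 2.3 produce from $q^k$ and $l_k$, for the step from $e^k$ to $e^{k+1}$ and the constant $\mu_k$. Then $l_0\ge l_1\ge\dots\ge l_N\ge1$, and $q^k_0$ is the largest entry of $q^k$. It follows that
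$$\|e^N\|^2\le q_0^N\,V(e^N,q^N)\le q_0^N\,V(e^0,q^0)=q_0^N\|e^0\|^2. \tag{2.6}$$

To prove (i), divide the steps $k=0,\dots,N-1$ into at most $r$ blocks of consecutive steps on which $l_{k+1}$ is constant. Consider a block $k_1\le k<k_2$ with $l_{k+1}=l$, and let $\bar\mu$ be the largest $\mu_k$ in it. By Lemma 2.3(ii), the differences $q_l^k-q_l^{k+1}$ are positive in this block, and
$$q_0^{k_2}-q_0^{k_1}=\sum_{k=k_1}^{k_2-1}(\mu_k^2-1)(q_l^k-q_l^{k+1})\le(\bar\mu^2-1)\,q_l^{k_1}\le(\bar\mu^2-1)\,q_0^{k_1}.$$
Thus $q_0^{k_2}\le\bar\mu^2q_0^{k_1}$. The blocks are disjoint, so $q_0^N\le\pi_N^2$, and (2.6) gives (i).

To prove (ii), carry out the construction with $\mu_k=\mu$ for all $k$. We use the inequality
$$\varphi(\xi\zeta)-\varphi(\xi)\varphi(\zeta)=c^2\sigma^2(1-\xi)(1-\zeta)\ge0,\qquad\xi,\zeta\in[0,1]. \tag{2.7}$$
Let $F_k=c^2q_0^k+\sigma^2q^k_{l_k}$, so that $F_0=1$. For a fixed $k$, put $\xi=\lambda_{l_{k+1}}/\lambda_{l_k}$ and $\zeta=q^k_{l_{k+1}}/q_0^k$. Both numbers lie in $(0,1]$. By Lemma 2.3(ii),
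$$F_{k+1}=c^2q_0^k+\sigma^2q^k_{l_{k+1}}=q_0^k\,\varphi(\zeta).$$
Since $l_k$ is a leading index of $q^k$, we have $q^k_{l_k}\ge\xi q^k_{l_{k+1}}$, and therefore
$$F_k\ge q_0^k\,\varphi(\xi\zeta)\ge\varphi(\xi)F_{k+1}\ge F_{k+1}\prod_{j=l_{k+1}+1}^{l_k}\varphi\Big(\frac{\lambda_{j-1}}{\lambda_j}\Big).$$
The last two inequalities follow from (2.7). We multiply these estimates over $k$ and use $\varphi\le1$ to obtain
$$F_N\le\prod_{j=2}^r\varphi\Big(\frac{\lambda_{j-1}}{\lambda_j}\Big)^{-1}.$$
Finally, $q_0^N\le F_N/c^2$ and $c^2=\varphi(\lambda_0/\lambda_1)$. Hence $q_0^N\le\Gamma(A,\mu)^2$, and (2.6) gives (ii).

For (iii), we record the length $L_k=\sum_{i<k}\|e^{i+1}-e^i\|$ in an additional null coordinate. The vectors $(e^k,L_k/\sqrt r)\in\mathbb C^{n+1}$ form a descent sequence for the matrix $A\oplus0$, with ratios at most $\hat\mu=\mu\sqrt{1+1/r}$. Replacing $\mu$ by $\hat\mu$ multiplies each factor in (2.2) by at most $\sqrt{1+1/r}$. Thus (ii) yields
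$$L_N/\sqrt r\le(1+1/r)^{r/2}\,\Gamma(A,\mu)\|e^0\|\le\sqrt3\;\Gamma(A,\mu)\|e^0\|.$$

It remains to prove (iv). By (iii), the sequence converges and $\sum_k\tau_k\|Ae^k\|<\infty$. If $\sum_k\tau_k=\infty$, the limit of $\|Ae^k\|$ must be zero. Suppose instead that $\sum_k\tau_k<\infty$. Then $Ae^k\ne0$ for all $k$, because a descent sequence is constant once it enters $\mathrm{Null}(A)$. Moreover, $\|Ae^{k+1}\|\ge(1-\lambda_r\tau_k)\|Ae^k\|$, and a sufficiently late tail of the product of these factors is positive. So the limit of $Ae^k$ is nonzero. ∎

We return to the iteration (1.2). For $H=I-\widetilde MA$ satisfying (1.3), let
$$\tau(H)=\min_{x\notin\mathrm{Null}(A)}\frac{\|x-Hx\|}{\|Ax\|}.$$
This quotient and the one in (1.4) do not change when $x$ is scaled or when a null vector of $A$ is added to it. Both extrema can therefore be taken over the unit sphere of $\mathrm{Range}(A)$. On that sphere the quotients are positive and jointly continuous in $x$ and $H$. Consequently $\mu(H)<\infty$ and $\tau(H)>0$, and both depend continuously on $H$.

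**Corollary 2.5.** *Let each $H_k=I-\widetilde M_kA$ satisfy (1.3). Then (1.5) holds. If $\mu(H_k)\le\mu$ for all $k$, the products $H_{N-1}\cdots H_0$ have norm at most $\Gamma(A,\mu)$ and converge as $N\to\infty$. If also $\sum_k\tau(H_k)=\infty$, their limit is a projector onto $\mathrm{Null}(A)$, and (1.2) converges to a solution of (1.1) from every $x^0$.*

*Proof.* For every $e^0$, the errors form a descent sequence with ratios at most $\mu(H_k)$ and with $\tau_k\ge\min\{1,\tau(H_k)\}$. Apply Theorem 2.4, and note that each product fixes the vectors of $\mathrm{Null}(A)$. ∎

Both additional hypotheses hold, for some $\mu$, whenever the $H_k$ belong to a compact set of iteration matrices satisfying (1.3). For a single matrix $H$, the corollary shows that $H$ is semiconvergent, and $\tau(H)>0$ says that $\widetilde M$ is injective on $\mathrm{Range}(A)$. This is [6, Theorem 2.2].

Convergence criteria in the energy seminorm go back to Keller [9]. They were developed in [3], [6], [11], and their necessity was examined in [7]. Exact expressions for the contraction factor are given in [15] and, more recently, by Park and Xu [12]. These results concern stationary iterations, and the contraction factor gives no information on the component of the error in $\mathrm{Null}(A)$. Qualitative results on infinite products are provided by the theory of paracontracting matrices [2], [5].

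A uniform bound on the ratios is the strong descent condition of Absil, Mahony, and Andrews [1], applied to the function $\frac12\|e\|_A^2$, and convergence under this condition is known. In our setting the standard argument uses $\|Ae\|\ge\sqrt{\lambda_1}\|e\|_A$ to obtain
$$\|e^{k+1}-e^k\|\le\frac{\mu}{\sqrt{\lambda_1}}\big(\|e^k\|_A-\|e^{k+1}\|_A\big),$$
and hence $\|e^N\|\le(1+\mu\sqrt\kappa)\|e^0\|$, where $\kappa=\lambda_r/\lambda_1$.

The contribution of Theorem 2.4 lies in the estimates (i)–(iii). By (2.3) with $p=1$, the constant $\Gamma(A,\mu)$ is always smaller than $1+\mu\sqrt\kappa$, and for fixed $r$ and $\mu$ it stays bounded as $\kappa\to\infty$. If all but $p$ of the distinct positive eigenvalues lie in an interval $[\lambda,\kappa_0\lambda]$, then $\Gamma(A,\mu)\le\mu^{p+1}\kappa_0^{\sigma^2/2}$, however small the others are.

The closest estimates known to us which are independent of $\kappa$ are those of Gupta, Balakrishnan, and Ramdas [8]. For quadratic functions they obtain path lengths of order $\min\{\sqrt n,\sqrt{\log\kappa}\}$ times the initial error. That result concerns the unpreconditioned gradient method, in which the components in different eigenspaces evolve independently. Theorem 2.4 allows these components to be coupled, in a different way at each step.

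## 3. Sharpness of the fundamental bound.

Fix $\mu>1$. We call a finite product *admissible* if each factor has the form $H=I-\widetilde MA$ with $\widetilde M$ Hermitian positive definite, satisfies (1.3), and has $\mu(H)\le\mu$. Let $G(A,\mu)$ be the supremum of the norms of all admissible products. By Corollary 2.5, $G(A,\mu)\le\Gamma(A,\mu)$, and this remains true without the restriction on $\widetilde M$.

Lower bounds are obtained from a differential equation for the conjugate transposes of the products.

**Lemma 3.1.** *For $0\le t\le t_*$, let $J(t)$ be Hermitian and piecewise continuous in $t$, with $\|J(t)\|\le1$. Let $w$ solve*
$$w'=-A\big(I+\sigma J(t)\big)w. \tag{3.1}$$
*Then $w(t_*)$ is a limit of vectors $\Pi^Hw(0)$ with $\Pi$ an admissible product.*

*Proof.* By continuous dependence on parameters, it suffices to prove this with $\sigma$ in (3.1) replaced by an arbitrary $\tilde\sigma\in(0,\sigma)$. Put $\tilde c=\sqrt{1-\tilde\sigma^2}>c$. The matrix $B=B(t)=I+\tilde\sigma J(t)$ is Hermitian positive definite, and $\|By-y\|\le\tilde\sigma\|y\|$ implies
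$$2\Re\langle By,y\rangle\ge\|By\|^2+\tilde c^2\|y\|^2\ge2\tilde c\,\|By\|\,\|y\|.$$
Let $H=I-hBA$ with $0<h\le(\tilde c-c)/\lambda_r$. For $y=Ax\ne0$, the step $s=x-Hx=hBy$ is nonzero and satisfies $\|s\|_A^2\le2h\lambda_r\|y\|\,\|s\|$. By (2.1),
$$\|x\|_A^2-\|Hx\|_A^2\ge2(\tilde c-h\lambda_r)\|y\|\,\|s\|\ge2c\,\|y\|\,\|s\|.$$
Thus $H$ satisfies (1.3) and $\mu(H)\le\mu$.

A step of Euler's method for $w'=-AB(t)w$ is a multiplication by $I-hAB=H^H$. For small $h$, the Euler approximations of $w(t_*)$ therefore have the form $\Pi^Hw(0)$ with $\Pi$ admissible. They converge to $w(t_*)$ as $h\to0$. ∎

In the next construction, a prescribed direction is realized by adding a multiple of a Householder reflection to the identity. This device was used by Knyazev and Lashuk [10] for variable preconditioners. Geometrically separated eigenvalues also underlie the lower bound for quadratic functions in [8].

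**Lemma 3.2.** *Let $T>0$, and put*
$$Q=1+\mu^2T^2,\qquad\eta(T)=\exp(-2/T)\big(1-\exp(-T)\big)^2.$$
*Assume that the singular matrix $A$ has positive eigenvalues $\nu_1,\dots,\nu_p$ with $\nu_{i+1}\ge Q\nu_i$ for $i<p$. Then $G(A,\mu)\ge\mu^{\eta(T)p}$.*

*Proof.* Let $u_0,u_1,\dots,u_p$ be unit eigenvectors for $0,\nu_1,\dots,\nu_p$. We define $w=u_0+\sum_{j=1}^pw_ju_j$ in $p$ consecutive stages, starting from $w(0)=u_0$. Stage $i$ has duration $\mu^2T/\nu_i$, and during it
$$w_i'=\nu_i(\sigma\|w\|-w_i),\qquad w_j'=-\nu_jw_j\quad(j\ne i).$$
All $w_j$ are real and nonnegative, and $w_i$ vanishes before stage $i$. In stage $i$, let $z=w+\|w\|u_i\ne0$ and $J=I-2zz^H/\|z\|^2$. Then $Jw=-\|w\|u_i$, so $w$ solves (3.1). If $t_*$ denotes the end of the last stage, Lemma 3.1 gives $G(A,\mu)\ge\|w(t_*)\|$.

Put $W_i=\big(1+\sum_{j=1}^iw_j(t_*)^2\big)^{1/2}$, so that $W_0=1$ and $W_p=\|w(t_*)\|$. Each $w_j$ decreases after stage $j$. During stage $i$ we therefore have
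$$\|w\|\ge(W_{i-1}^2+w_i^2)^{1/2}\ge cW_{i-1}+\sigma w_i,$$
and thus $w_i'\ge\nu_i(\sigma cW_{i-1}-c^2w_i)$. Integrating, we find that at the end of this stage
$$w_i\ge\frac\sigma c\,\big(1-\exp(-T)\big)W_{i-1}.$$
The total duration of the later stages is at most
$$\frac{\mu^2T}{\nu_i}\sum_{j\ge1}Q^{-j}=\frac1{T\nu_i},$$
so $w_i$ retains at least the fraction $\exp(-1/T)$ of its value. Since $\sigma^2/c^2=\mu^2-1$,
$$W_i^2\ge\big(1+\eta(T)(\mu^2-1)\big)W_{i-1}^2\ge\mu^{2\eta(T)}W_{i-1}^2.$$
The last step is Bernoulli's inequality for the exponent $\eta(T)\in(0,1)$. Hence $W_p\ge\mu^{\eta(T)p}$. ∎

**Theorem 3.3.** *Let $\mu>1$. Then,*

*(i) For each $r\ge1$, the supremum of $G(A,\mu)$ over the singular Hermitian positive semidefinite matrices with $r$ distinct positive eigenvalues equals $\mu^r$. Matrices of order $r+1$ suffice.*

*(ii) For every nonzero singular Hermitian positive semidefinite matrix $A$,*
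$$\Gamma(A,\mu)^{1/8}\le G(A,\mu)\le\Gamma(A,\mu).$$

*Proof.* The upper bounds are contained in Corollary 2.5. For (i), apply Lemma 3.2 to $A=\mathrm{diag}(0,Q,\dots,Q^r)$, and observe that $\eta(T)\to1$ as $T\to\infty$.

For (ii), take $T=5/2$, for which $\eta(T)=0.378\ldots>3/8$. Let $\nu_1=\lambda_1$, and let $\nu_{i+1}$ be the smallest eigenvalue which is at least $Q\nu_i$, as long as there is one. If $p$ eigenvalues are selected in this way, Lemma 3.2 gives $G(A,\mu)\ge\mu^{3p/8}$.

The disjoint intervals $[\nu_i,Q\nu_i)$ cover the positive eigenvalues, so (2.3) gives $\Gamma(A,\mu)\le(\mu Q^{\sigma^2/2})^p$. With $\ell=\log\mu^2>0$ we have
$$\sigma^2=1-\exp(-\ell)\le\frac{2\ell}{2+\ell},\qquad\log Q\le\log\frac{29}4+\ell\le2+\ell.$$
Therefore $Q^{\sigma^2/2}\le\mu^2$, and $\Gamma(A,\mu)\le\mu^{3p}\le G(A,\mu)^8$. ∎

**Remark 3.4.** The growth in Lemma 3.2 can persist in the limit. The proof bounds $\|\Pi^Hu_0\|$ from below, and for a suitable unit vector $e^0$ this number is the component of $\Pi e^0$ along $u_0\in\mathrm{Null}(A)$. If the iteration is continued with $\widetilde M_k=hI$ and a small fixed $h>0$, the products remain admissible and that component does not change. The iteration then converges to a solution at distance at least $\|\Pi^Hu_0\|$ from $x^*$.

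## 4. Applications of the fundamental bound.

We first return to the stationary setting of [6]. There the dependence on $r$ can be removed, so the exponential growth in Theorem 3.3 is caused by changing the iteration matrix. We use the result of El-Fallah and Ransford [4] that a matrix $H$ with spectral radius at most 1 and
$$|z-1|\,\|(zI-H)^{-1}\|\le K\qquad\text{for all }|z|>1 \tag{4.1}$$
satisfies $\|H^k\|\le K^2$ for all $k$.

**Proposition 4.1.** *If $H=I-\widetilde MA$ satisfies (1.3), then (4.1) holds with $K=1+\mu(H)$. In particular, $\|H^k\|\le(1+\mu(H))^2$ for all $k$.*

*Proof.* Since $H$ is semiconvergent, $(z-1)(zI-H)^{-1}$ extends analytically to all of $|z|\ge1$, including $z=1$ and $z=\infty$. By the maximum principle, it suffices to consider $|z|=1$, $z\ne1$. Let $f=(zI-H)x$. Then $Hx=zx-f$, and
$$\|x\|_A^2-\|Hx\|_A^2=2\Re\langle zAx,f\rangle-\|f\|_A^2\le2\|Ax\|\,\|f\|.$$
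By (1.4), $\|x-Hx\|\le\mu(H)\|f\|$ if $Ax\ne0$, and this is trivial if $Ax=0$. The identity $(z-1)x=f-(x-Hx)$ completes the proof. ∎

Bakaev's estimate, reproved in [13, Corollary 2.6], allows one to replace $K^2$ by an absolute multiple of $K(1+\log K)$.

### 4.1. Application to additive Schwarz.

Let $R_i\in\mathbb C^{n_i\times n}$, $i=1,\dots,p$, be restriction operators, and let $A_i=R_iAR_i^H$. We make the following assumptions.

(a) $\|v\|^2\le\sum_i\|R_iv\|^2\le\omega\|v\|^2$ for all $v\in\mathbb C^n$.

(b) The nonzero eigenvalues of all $A_i$ lie in $[\alpha,\beta]$, where $\alpha>0$.

(c) For each $i$, there are at most $\chi-1$ indices $j\ne i$ with $R_iAR_j^H\ne0$.

For Boolean restrictions, (a) means that each unknown belongs to at least one and at most $\omega$ subdomains.

Every local residual $g_i=R_i(b-Ax)$ lies in $\mathrm{Range}(R_iA)$, which equals $\mathrm{Range}(A_i)$ by [6, Lemma 3.8]. Let $A_i^\dagger$ denote the Moore-Penrose inverse of $A_i$. We admit any local solver which returns a vector $d_i\in\mathrm{Range}(A_i)$ with
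$$\|d_i-A_i^\dagger g_i\|_{A_i}\le\varrho\,\delta_i,\qquad\delta_i=\|A_i^\dagger g_i\|_{A_i}, \tag{4.2}$$
where $\varrho\in[0,1)$ is fixed. The solver may be nonlinear and may change from one call to the next. An example is the conjugate gradient method started from zero and run until (4.2) holds.

From (4.2) and (b) we get
$$2\Re\langle g_i,d_i\rangle-\|d_i\|_{A_i}^2\ge(1-\varrho^2)\delta_i^2,\qquad\|d_i\|_{A_i}\le(1+\varrho)\delta_i,\qquad\|g_i\|\le\sqrt\beta\,\delta_i. \tag{4.3}$$
With $S=(\sum_i\delta_i^2)^{1/2}$, assumptions (a) and (b) then give
$$\Big\|\sum_{i=1}^pR_i^Hd_i\Big\|\le(1+\varrho)\sqrt{\omega/\alpha}\;S. \tag{4.4}$$

**Theorem 4.2.** *Assume (a)–(c). Let $x^{k+1}=x^k+\theta_k\sum_iR_i^Hd_i$, where the $d_i$ satisfy (4.2) for $g_i=R_i(b-Ax^k)$, and where $0<\theta_k\le1/\chi$ and $\sum_k\theta_k=\infty$. Then $x^k$ converges to a solution of (1.1), and estimates (ii) and (iii) of Theorem 2.4 hold with*
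$$\mu=\frac2{1-\varrho}\sqrt{\frac{\omega\beta}\alpha}.$$

*Proof.* If $Ae^k=0$, all $d_i$ vanish and $e^{k+1}=e^k$. Otherwise, (a) and (4.3) give $0<\|Ae^k\|\le\sqrt\beta\,S$. By (c) and the Cauchy-Schwarz inequality, $\|\sum_iR_i^Hd_i\|_A^2\le\chi\sum_i\|d_i\|_{A_i}^2$. Hence the decrease $\Delta_k=\|e^k\|_A^2-\|e^{k+1}\|_A^2$ satisfies
$$\Delta_k\ge\theta_k\sum_{i=1}^p\big(2\Re\langle g_i,d_i\rangle-\theta_k\chi\|d_i\|_{A_i}^2\big)\ge\theta_k(1-\varrho^2)S^2>0.$$
Together with (4.4), these estimates show that $\mu(e^k,e^{k+1})\le\mu$. By (2.1),
$$\tau_k\ge\frac{\Delta_k}{2\|Ae^k\|^2}\ge\frac{\theta_k(1-\varrho^2)}{2\beta}.$$
Thus $\sum_k\tau_k=\infty$, and Theorem 2.4 applies. ∎

### 4.2. Multiplicative Schwarz.

In the multiplicative method, the step from $x^k$ to $x^{k+1}$ is a sweep which visits each subdomain once. At subdomain $i$, the current vector $x$ is replaced by $x+R_i^Hd_i$, where $d_i$ satisfies (4.2) for $g_i=R_i(b-Ax)$.

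**Theorem 4.3.** *Assume (a)–(c), and let the order of the subdomains be chosen arbitrarily in each sweep. Then $x^k$ converges to a solution of (1.1), and estimates (ii) and (iii) of Theorem 2.4 hold with*
$$\mu=2\chi\,\frac{1+\varrho}{1-\varrho}\sqrt{\frac{\omega\beta}\alpha}.$$

*Proof.* Again $e^{k+1}=e^k$ if $Ae^k=0$, so let $Ae^k\neq0$. Adding the decreases in energy of the individual updates and using (4.3), we get $\Delta_k\ge(1-\varrho^2)S^2$. We also have
$$R_i(b-Ax^k)=g_i+\sum_jR_iAR_j^Hd_j,$$
where $j$ runs over the subdomains visited before $i$. Since $\|R_iA^{1/2}\|^2=\|A_i\|\le\beta$, the $j$th term of this sum has norm at most $\sqrt\beta\,(1+\varrho)\delta_j$. Therefore
$$\|R_iAe^k\|\le\sqrt\beta\,(1+\varrho)\sum_{j=1}^pC_{ij}\delta_j,$$
where $C_{ij}=1$ if $i=j$ or $R_iAR_j^H\ne0$, and $C_{ij}=0$ otherwise. The symmetric matrix $C$ has row sums at most $\chi$, and so $\|C\|\le\chi$. By (a),
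$$0<\|Ae^k\|\le\chi\sqrt\beta\,(1+\varrho)S.$$
Thus $\Delta_k>0$, and (4.4) gives $\mu(e^k,e^{k+1})\le\mu$. Finally, $\tau_k\ge\Delta_k/(2\|Ae^k\|^2)$ is bounded below by a positive constant independent of $k$, and Theorem 2.4 applies. ∎

In both theorems, $\mu$ is determined by the local problems, the accuracy of the local solvers, and the overlap and coupling of the subdomains. The smallest positive eigenvalue of $A$ does not enter it.

## 5. Conclusions.

The condition under which Frommer, Nabben, and Szyld proved semiconvergence of one iteration matrix yields a Euclidean bound for arbitrary products of such matrices. Only the $r$ largest ratios $\mu(H_k)$ enter this bound, where $r$ is the number of distinct positive eigenvalues of $A$. If all ratios are at most $\mu$, the optimal bound in terms of $\mu$ and $r$ is $\mu^r$. For an individual singular matrix, the worst case lies between $\Gamma(A,\mu)^{1/8}$ and $\Gamma(A,\mu)$; we have not determined its exact value in general. The upper bounds hold for all descent sequences, and this allowed us to treat Schwarz methods with varying damping factors, varying orderings, and nonlinear local solvers of fixed relative accuracy.
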